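# One Label and Two Views, or Two Labels and One View: Determinacy of Finite Regular Path Queries Stays Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch, Marcinkowski and Ostropolski-Nalewaja proved that query determinacy is undecidable for finite unions of path queries. Their proof uses many edge labels and many views. We ask how many of each are needed. We show that the problem is undecidable for unlabelled graphs with two views, and for graphs with two labels and a single view. Both results hold for finite and for unrestricted determinacy, with paths allowed to repeat vertices. The only combination left open is one label together with one view.

## 1 Introduction

**Query determinacy problem (QDP).** Suppose that we see a database only through the answers to some queries, called views. We want to know whether these answers always fix the answer to one more query.

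> An instance is a finite set $\mathcal Q$ of views and a query $Q_0$. The question is whether $\mathcal Q$ *determines* $Q_0$: must two structures that agree on every view in $\mathcal Q$ also agree on $Q_0$?

In the *finite* version only finite structures count. In the *unrestricted* version all structures do. In this paper the structures are edge-labelled directed graphs. The views and the query are finite regular path queries (FRPQs), that is, finite unions of path queries.

### 1.1 The context

QDP is undecidable for unions of conjunctive queries [NSV10] and for conjunctive queries [GM15]. For regular path queries it was posed in [CGLV02] and proved undecidable in [GMO18]. The closest work to ours is [GMO19], which extends this to FRPQs. The problem is decidable when the query and all views are single paths [A11]. So are its monotone variant [CGLV02, FSS15] and its variants in which queries return whole trails or shortest walks [F26].

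**QDP with few views.** The oldest decidable case concerns one conjunctive view and a conjunctive query [LY85]. The proof in [GMO19] has more than eighteen views, and it relies on being able to tell them apart. A single view gives only an unlabelled graph, which does not say which word produced which edge. We have not seen the question of a single FRPQ view raised before.

**QDP with few labels.** A routine coding reduces any alphabet to two labels. One label is a different matter. Languages with negation can simulate labels by gadgets (see, for example, [TVZ14]), but an FRPQ over one label is just a finite set of lengths. The main known result here is positive. For any such views, Francis [F17] decides determinacy of all single-path queries longer than a bound computed from the views. We know of no earlier undecidability result in this setting.

### 1.2 Our contribution

**Theorem 1.1.** *QDP for FRPQs is undecidable over a one-letter alphabet with two views, in both the finite and the unrestricted version.*

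**Theorem 1.2.** *QDP for FRPQs is undecidable over a two-letter alphabet with one view, in both the finite and the unrestricted version.*

So if we allow $\sigma\ge1$ labels and $k\ge1$ views, the problem is undecidable whenever $\sigma+k\ge3$.

Theorem 1.1 can be stated without databases. Let $p_1,p_2,q$ be one-variable polynomials over the Boolean semiring. It is undecidable whether $p_1(M)$ and $p_2(M)$ determine $q(M)$, as $M$ ranges over square Boolean matrices.

**Remark.** We do not settle the case $\sigma=k=1$. The query in Theorem 1.1 is a union, so we also do not settle the short single-path queries left open by [F17]. Our counterexamples have cycles, and we make no claim about simple-path semantics.

**Organization of the paper.** Section 2 compares our method with [GMO19], and Section 3 fixes notation. Section 4 gives a tool for building unlabelled counterexamples. Sections 5 and 6 present the undecidable problem we start from and the reduction. Sections 7–9 prove Theorem 1.1. Section 10 derives Theorem 1.2.

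## 2 How this paper relates to [GMO19]

We borrow four ideas from [GM15, GMO18, GMO19]:

- the two structures are coloured green and red, and their disagreements are repaired by a chase;
- a language placed both among the views and inside the query is forbidden in both colours;
- every important vertex is kept close to two endpoints, so that a finite query can inspect it;
- recursive inseparability handles both versions of the problem at once.

Three obstacles require new arguments.

First, without labels a long path contains shifted copies of every shorter path. Each copy produces an unwanted answer to some view, which the other colour must reproduce. Section 4 shows how to absorb all these answers in a finite structure. Its last step uses long walks to make a view uninformative, in the spirit of the treatment of infinite views in [F17].

Second, in [GMO19] information passes between the colours through the names of the views. One of our two views only forbids, so the other must carry all the information in its shape. We encode a symbol by the size of a clique.

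Third, with a single view $V$ there is no separate forbidding view. We forbid certain powers of $V$ instead.

## 3 Preliminaries and notations

**Structures and queries.** A structure is a directed graph with edges labelled by letters of an alphabet. Walks may repeat vertices. An FRPQ is a finite set $Q$ of nonempty words. A *$Q$-pair* is a pair of vertices joined by a walk with label in $Q$, and $Q(\mathbb D)$ is the set of $Q$-pairs of $\mathbb D$.

**Counterexamples.** A *counterexample* for $(\mathcal Q,Q_0)$ is a tuple $(\mathbb G,\mathbb R,a,b)$ with $Q(\mathbb G)=Q(\mathbb R)$ for all $Q\in\mathcal Q$ and $(a,b)\in Q_0(\mathbb G)\setminus Q_0(\mathbb R)$. Determinacy means that there is no counterexample, and finite determinacy that there is no finite one. Isolated vertices do not matter, so the two vertex sets may differ. We call $\mathbb G$ *green* and $\mathbb R$ *red*. If $c$ is a colour, $\bar c$ is the other one.

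**One letter.** Over one letter we identify words with their lengths. We write $jS$ for the set of sums of exactly $j$ elements of $S$, with repetitions allowed.

## 4 Red-green structures and highways

All graphs in Sections 4–9 are unlabelled. The next lemma lets us check the views on the shared vertices only.

**Lemma 4.1 (Completion).** *Let $S,F$ be finite sets of positive integers with $\max S=h\ge2$ and $\max F=2h$. Let $\mathbb G_0,\mathbb R_0$ be finite graphs whose set $X$ of common vertices contains distinct vertices $a,b$. Assume that:*

- **(C1)** *$S(\mathbb G_0)$ and $S(\mathbb R_0)$ agree on $X\times X$;*
- **(C2)** *if $(a,v)$ and $(v,b)$ are both $S$-pairs of one of the graphs, then $v\in X$;*
- **(C3)** *$(a,b)$ is an $F$-pair of neither graph;*
- **(C4)** *every vertex lies on a walk from $a$ to $b$ of length at most $2h$ in $\mathbb G_0\cup\mathbb R_0$.*

*Then there are finite graphs $\mathbb G\supseteq\mathbb G_0$ and $\mathbb R\supseteq\mathbb R_0$ that agree on $S$ and on $F$. Neither has a new walk from $a$ to $b$ of length at most $2h$, and both have one of length $2h+1$.*

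The rest of this section is the proof.

### 4.1 Stage I: highways

Let $\mathrm{in}(v)$ be the distance from $a$ to $v$, and $\mathrm{out}(v)$ the distance from $v$ to $b$, ignoring colours. A pair $(u,v)$ is *near* if $\mathrm{in}(u)+\mathrm{out}(v)\le h$.

Repeat the following step while it is possible. Choose a near pair $(u,v)$ that is an $S$-pair in colour $\bar c$ but not in colour $c$. Fix a $\bar c$-walk witnessing this, called the *trigger*. Add a $c$-path of length $h$ from $u$ to $v$ with fresh inner vertices, called a *highway*.

A highway is at least as long as its trigger, so distances between existing vertices never change. The inner vertex $z$ at position $t$ of the highway has

$$\mathrm{in}(z)=\mathrm{in}(u)+t,\qquad \mathrm{out}(z)=h-t+\mathrm{out}(v).\tag{1}$$

Together with (C4), this gives $\mathrm{in}(z)+\mathrm{out}(z)\le2h$ for every vertex $z$.

A vertex is *$c$-native* if it belongs to the original graph of colour $c$ or lies inside a $c$-highway. Inner vertices of a highway meet no older edges. By looking at the newest highway that a walk uses, we obtain:

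$(*)$ A $c$-walk whose ends are not inside $c$-highways either lies in the original $c$-graph or traverses a whole highway.

**Claim 1.** *Every $c$-highway has an end that is not $c$-native.*

*Proof.* Otherwise $(*)$ applies to its trigger. If the trigger lies in the original $\bar c$-graph, then both ends are in $X$, and by (C1) no highway was needed. If not, the trigger is exactly one $\bar c$-highway. The trigger of that highway shows that the pair was already an $S$-pair in colour $c$. ∎

**Claim 2.** *No new one-coloured walk from $a$ to $b$ of length at most $2h$ ever appears.*

*Proof.* Consider the first moment at which one appears, say in colour $c$. By $(*)$ and Claim 1, it visits a vertex $v$ that is not $c$-native. By $(*)$, its parts before and after $v$ each traverse a whole highway. So it consists of a highway from $a$ to $v$ and a highway from $v$ to $b$. Their triggers form an older $\bar c$-walk of length at most $2h$, which must be original. Then (C2) gives $v\in X$, a contradiction. ∎

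**Claim 3.** *The process stops.*

*Proof.* If the trigger of a highway $P'$ uses highway edges, call the newest highway $P$ that it uses the *parent* of $P'$. As in Claim 1, the trigger is not $P$ itself. So it has an end inside $P$.

Only finitely many highways have no parent. Each highway $P$ has finitely many children, because their triggers exist as soon as $P$ does. Suppose the process never stops. König's lemma gives an infinite sequence $P_0,P_1,\dots$, of alternating colours, in which each highway is the parent of the next.

Let $P_j$ lead from $u_j$ to $v_j$, and put $\kappa_j=\mathrm{in}(u_j)+\mathrm{out}(v_j)\le h$. If the trigger of $P_{j+1}$ has length $s$, then $\kappa_{j+1}+s\ge\kappa_j+h$ by (1). So from some point on all triggers have length $h$. Every later step is of one of two kinds.

- *Right:* $u_{j+1}$ is inside $P_j$. Then $\mathrm{in}(u_{j+1})>\mathrm{in}(u_j)$.
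- *Left:* the trigger is a nonempty walk to $u_j$ followed by a nonempty proper prefix of $P_j$. Then $\mathrm{out}(v_{j+1})>\mathrm{out}(v_j)$.

Both quantities are bounded, so some right step is immediately followed by a left step. Thus, for some $j$, the vertex $u_{j+1}$ is inside $P_j$, and the trigger of $P_{j+2}$ is a walk $\tau$ of length $t$ to $u_{j+1}$, followed by $h-t$ edges of $P_{j+1}$. Here $0<t<h$.

Let $c$ be the colour of $P_{j+1}$. The vertex $u_{j+1}$ is not $c$-native, so $\tau$ ends with the last edge of a $c$-highway. Follow $\tau$ backwards. It is too short to reach the start of this highway, and it can switch to another highway only through that highway's last edge. Hence $\tau$ begins with the last $t'\le t$ edges of some $c$-highway $P$. If $P$ starts at $u$, then (1) gives

$$\kappa_{j+2}=\mathrm{in}(u)+h-t'+t+\mathrm{out}(v_{j+1}).$$

This is at most $h$, so $t'=t$, $u=a$ and $v_{j+1}=b$. Then $P$ followed by $P_{j+1}$ contradicts Claim 2. ∎

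We now have two finite graphs that agree on $S$ at all near pairs.

### 4.2 Stage II: the ladder

Add *ladder* vertices $z_1,\dots,z_{2h}$. Keep the old values of $\mathrm{in}$ and $\mathrm{out}$, and set $\mathrm{in}(z_j)=j$ and $\mathrm{out}(z_j)=2h+1-j$. In both colours, add an edge from $y$ to $y'$ whenever at least one of them is a ladder vertex and $\mathrm{in}(y)+1+\mathrm{out}(y')>2h$.

Every vertex has $\mathrm{in}+\mathrm{out}\le2h+1$. It follows that along any edge, old or new, $\mathrm{in}$ rises by at most one and $\mathrm{out}$ falls by at most one. So a walk of length $\ell$ from $y$ to $y'$ that meets the ladder satisfies

$$\mathrm{in}(y)+\ell+\mathrm{out}(y')>2h.\tag{2}$$

Conversely, if $\ell\ge2$ satisfies (2), both colours have such a walk. Its inner vertices are $z_{\min(\mathrm{in}(y)+j,\,2h)}$ for $1\le j<\ell$. Thus the walks meeting the ladder give the same pairs and lengths in both colours.

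An old pair that is not near now has a walk of length $h$ in both colours. So the graphs agree on $S$. Every old pair except $(a,b)$ has a walk of length $2h$ in both colours. The pair $(a,b)$ gains exactly the lengths above $2h$ from the ladder. By (C3) and Claim 2, the graphs agree on $F$. This proves Lemma 4.1. ∎

## 5 Source of undecidability

**Definition 5.1 (Row systems).** A *row system* consists of the following.

- A finite set $A$ of *symbols*, each declared even or odd.
- An irreflexive and asymmetric relation $D\subseteq A\times A$ that relates only symbols of equal parity. A *row* is a nonempty word whose pairs of consecutive symbols are all in $D$.
- A finite set $\Pi$ of *rules* $(\alpha,\beta;w)$, where $(\alpha,\beta)\in D$ and $w$ is a row of the parity opposite to that of $\alpha$.
- An initial row $W_0$, none of whose symbols occurs in the result $w$ of a rule.

A row $\alpha_1\dots\alpha_l$ with $l\ge2$ *yields* $w_1\dots w_{l-1}$ if this word is a row and $(\alpha_i,\alpha_{i+1};w_i)\in\Pi$ for all $i$. A *run* is a sequence of rows starting with $W_0$, each yielding the next.

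Let $\mathcal A$ be the set of systems in which some run reaches a row of length one. Let $\mathcal B$ be the set of systems in which no run does so and no run is infinite.

**Lemma 5.2.** *$\mathcal A$ and $\mathcal B$ are recursively inseparable: no decidable set contains $\mathcal A$ and is disjoint from $\mathcal B$.*

*Proof.* The deterministic Turing machines that accept the empty input are recursively inseparable from those that reject it. We may assume that the tape is one-way infinite and that a machine accepts only on its first cell. Write a configuration as ${\vdash}\,c_1\dots c_l\,{\dashv}$, where one $c_i$ carries the state and $c_l$ is a blank without a state. Let $W_0$ be the initial configuration.

First ignore the side conditions of Definition 5.1. Use three sorts of symbols: configuration symbols, pairs $[\alpha\beta]$ of them, and one symbol $\circ$. Let $D$ relate any two symbols of the same sort. For configuration symbols $\alpha,\beta,\gamma$, take these rules:

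- $(\alpha,\beta;[\alpha\beta])$.
- $([\alpha\beta],[\beta\gamma];w)$, if none of $\alpha,\beta,\gamma$ carries a halting state. Here $w$ is the next content of the middle cell, preceded by $\vdash$ if $\alpha={\vdash}$, and followed by a blank and $\dashv$ if $\gamma={\dashv}$.
- $(\alpha,\beta;\circ)$, unless $\alpha={\vdash}$ and $\beta$ does not carry the accepting state.
- $(\circ,\circ;\circ)$.

A run simulates the machine. It can switch to a row of $\circ$'s, which then shrinks to length one, exactly at an accepting configuration. After a rejecting configuration it gets stuck.

To meet the side conditions, decorate each symbol with a residue modulo 3 and a tag *initial*, *odd* or *even*. Initial symbols count as even. Let $D$ also require equal tags and a residue that rises by one. Rules turn the tags *initial* and *even* into *odd*, and *odd* into *even*, and their results may start with any residue. Decorate $W_0$ as an initial row. Runs of the new system project to runs of the old one, and old runs lift. ∎

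## 6 The function $\mathfrak R$

Fix a row system $I$. Add a dummy rule $\pi_0=(\alpha_0,\beta_0;W_0)$ with two new symbols $\alpha_0,\beta_0\notin A$, and let $\Pi_0=\Pi\cup\{\pi_0\}$. Rules of $\Pi$ of the forms $(\alpha,\beta;w)$ and $(\beta,\gamma;w')$ are *consecutive*. In that case $\alpha,\beta,\gamma$ are pairwise distinct.

**Types.** Each $\gamma\in A$ is a *short type*, with symbol $\gamma$. For $\pi=(\alpha,\beta;\gamma_1\dots\gamma_r)\in\Pi_0$ and $1\le j\le r$, the pair $(\pi,j)$ is a *long type*, with symbol $\gamma_j$. Give the symbols $\gamma\in A$ pairwise distinct integer *radii* $k(\gamma)$, all greater than the number of types. Let $K$ be the largest radius and let $m=20K$.

**Atoms.** We build lengths from the following *atoms*:

- $x_\alpha$, for $\alpha\in A\cup\{\alpha_0,\beta_0\}$;
- *gaps* $g_{\pi,0},\dots,g_{\pi,r}$, for each $\pi\in\Pi_0$ with a result of length $r$; the first and last are *outer*, and the rest are *inner*;
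- one more atom $f$.

Number the atoms $1,\dots,\nu$ and let $N=m\cdot100^{\nu+1}$. The $i$-th atom has value $m\cdot100^i$, increased by $N$ if it is an outer gap or $f$. Two integer combinations of atoms with coefficients in $[-40,40]$ have the same value only if they have the same coefficients. All combinations that we compare will lie in this range.

The *degree* of a combination is the sum of its coefficients at the atoms $x_\alpha$. Its *weight* is the sum of its coefficients at the outer gaps.

**Spokes.** For $\pi=(\alpha,\beta;\gamma_1\dots\gamma_r)\in\Pi_0$ and $1\le j\le r$, put

$$E_\pi=\sum_{i=0}^r g_{\pi,i},\qquad p_{\pi,j}=x_\alpha+\sum_{i<j}g_{\pi,i},\qquad q_{\pi,j}=\sum_{i\ge j}g_{\pi,i}+x_\beta,$$

and let $\ell_\pi=x_\alpha+E_\pi+x_\beta=p_{\pi,j}+q_{\pi,j}$.

The *long spokes* $p_{\pi,j}$ and $q_{\pi,j}$ have type $(\pi,j)$. The *short spoke* $x_\gamma$, for $\gamma\in A$, has type $\gamma$. A spoke inherits the symbol and radius of its type. Spokes have degree 1. Short spokes have weight 0 and long spokes have weight 1.

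**Links.** The following lengths are *links*. They have degree 0 and weight at most 2.

1. $E_\pi$, for $\pi\in\Pi$.
2. Every inner gap.
3. The last gap of $\pi$ plus the first gap of $\pi'$, for consecutive $\pi,\pi'$.
4. $g_{\pi,0}$, for $\pi\in\Pi$.
5. $f$.

**Legal lengths.** The following lengths are *legal*. They have degree 2, and their weights are $0,2,4,1$ respectively.

- **(Y1)** $2x_\gamma$, for $\gamma\in A$.
- **(Y2)** $\ell_\pi$, for $\pi\in\Pi_0$.
- **(Y3)** $x_\alpha+E_\pi+E_{\pi'}+x_\gamma$, for consecutive $\pi=(\alpha,\beta;w)$ and $\pi'=(\beta,\gamma;w')$ such that $ww'$ is a row.
- **(Y4)** $\sigma+f+\sigma'$, for a long spoke $\sigma$ and a short spoke $\sigma'$ whose symbols have opposite parity.

**The instance.** Let $h=9N+5K$ and $n=\ell_{\pi_0}$. Define

$$S=\{1,\dots,2K\}\ \cup\ \{\text{links}\}\ \cup\ \{\sigma+t:\sigma\text{ a spoke of radius at least }|t|\}\ \cup\ \{h\},$$

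$$F=\{s\in S\cup2S\cup3S:\ s\le2h\text{ and }s\text{ is not legal}\}.$$

The instance $\mathfrak R(I)$ has the views $S$ and $F$, and the query $F\cup\{n\}$.

Each element of $S\setminus\{h\}$ is below $3N$. It is a multiple of $m$ (zero, a link or a spoke) plus a *remainder* in $[-K,2K]$. Since $h\equiv5K\pmod m$, we get:

**Observation 6.1.** *If a sum of at most three elements of $S$ is at most $2h$ and divisible by $m$, then no summand is $h$ and the remainders add up to zero.*

Legal lengths are divisible by $m$ and have degree 2. Hence $S\subseteq F$ and $\max F=2h$. Note also that $1,2\in S$ and $n\in2S\setminus F$.

## 7 Structure of the proof of Theorem 1.1

We prove slightly more than Theorem 1.1 requires, for use in Section 10.

**Definition 7.1.** A tuple $(\mathbb G,\mathbb R,a,b)$ is a *weak counterexample* if:

- **(W1)** $\mathbb G$ has a walk of length $n$ from $a$ to $b$, and $\mathbb R$ has none;
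- **(W2)** $(a,b)$ is an $F$-pair in neither colour;
- **(W3)** if two or three consecutive $S$-pairs of one colour lead from $a$ to $b$, then each of them is an $S$-pair in the other colour too.

Every counterexample for $\mathfrak R(I)$ is a weak one. Indeed, $(a,b)$ is not a red $F$-pair, so it is not a green one either, and the green answer must come from $n$.

**Lemma 7.2.**

1. *If $I\in\mathcal A$, then $\mathfrak R(I)$ has a finite counterexample in which both colours have a walk of length $2h+1$ from $a$ to $b$.*
2. *If $I\in\mathcal B$, then there is no weak counterexample, finite or infinite.*

By this lemma, an algorithm for either version of QDP on these instances would separate $\mathcal A$ from $\mathcal B$. So Theorem 1.1 follows from Lemmas 5.2 and 7.2. We prove part 2 in Section 8 and part 1 in Section 9.

## 8 Principles of weak counterexamples

Fix a weak counterexample. A vertex $v$ is *active* if $(a,v)$ and $(v,b)$ are $S$-pairs. For active $u,v$, write $u\to v$ if $(u,v)$ is an $S$-pair. By (W3), neither notion depends on the colour.

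**Lemma 8.1 (Principle I).** *Let $v$ be active, and fix a colour. Exactly one $s\in S$ is the length of a walk from $a$ to $v$, and exactly one $s'\in S$ is the length of a walk from $v$ to $b$. They have the form $s=\sigma+t$ and $s'=\sigma'-t$, where either $\sigma=\sigma'=x_\gamma$ or $\{\sigma,\sigma'\}=\{p_{\pi,j},q_{\pi,j}\}$.*

*Proof.* Take any such $s,s'$. By (W2), their sum is legal. Observation 6.1 and the degree give $s=\sigma+t$ and $s'=\sigma'-t$ for spokes $\sigma,\sigma'$ with a legal sum.

This sum has weight at most 2 and does not contain $f$, so it is (Y1) or (Y2). In case (Y1), both spokes are $x_\gamma$. In case (Y2), both are long and together they contain each gap of $\pi$ once. So they are $p_{\pi,j}$ and $q_{\pi,j}$ for one $j$. In both cases each of $s,s'$ determines the other, which gives uniqueness. ∎

So in each colour an active vertex has a *type* (that of $\sigma$ and $\sigma'$), a *symbol* and an *offset* $t$.

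**Lemma 8.2 (Principle II).** *Let $u\to v$, and fix a colour. Either $u,v$ have the same type and the offset of $v$ is greater, or they have different types and equal offsets. In the second case:*

- **(a)** *their symbols have equal parity if and only if the types are both short or both long;*
- **(b)** *if both types are short, there is a rule $\pi=(\alpha,\beta;w)\in\Pi$ such that the two symbols are $\alpha,\beta$ in some order and a walk of length $E_\pi$ leads from $u$ to $v$.*

*Proof.* Take walks from $a$ to $u$, from $u$ to $v$ and from $v$ to $b$, with lengths $\sigma+t$, $s$ and $\sigma'-t'$ in $S$. Their total is at most $2h$, so it is legal. By Observation 6.1 and the degree, either $s\le2K$ or $s$ is a link.

If $s\le2K$, then $t'=t+s$ and $\sigma+\sigma'$ is legal. The types are equal, as in Lemma 8.1.

If $s$ is a link, then $t=t'$ and $\sigma+s+\sigma'$ is legal. There are three cases.

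*Both spokes are short.* No link is zero, has weight 4, or contains both $f$ and a gap. So the sum is (Y2), with $s=E_\pi$ and $\{\sigma,\sigma'\}=\{x_\alpha,x_\beta\}$. Here $\pi\ne\pi_0$, since $x_{\alpha_0}$ is not a spoke. The symbols $\alpha,\beta$ are distinct and have equal parity.

*Exactly one spoke is long.* The weight is between 1 and 3, so the sum is (Y2) or (Y4). In (Y2), the long spoke belongs to $\pi$ and the short one is $x_\alpha$ or $x_\beta$. In (Y4), $s=f$ and the spokes are the ones named there, because a long spoke is determined by its gaps. Either way the parities differ.

*Both spokes are long.* The sum is (Y2) or (Y3). Both spokes belong to $\pi$, or to the consecutive rules $\pi,\pi'$, so their symbols have equal parity. Suppose their types are equal. No gap occurs twice in the sum, so $\sigma\ne\sigma'$. Hence $\sigma+\sigma'$ is $\ell_\pi$ or $\ell_{\pi'}$. In (Y2) this forces $s=0$. In (Y3) it forces $x_\beta$ to occur in the sum. Both are impossible. ∎

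**Lemma 8.3 (Principle III).** *An active vertex has the same symbol and the same offset in both colours.*

*Proof.* Let $v$ have radius $k$ in colour $c$, and take the $c$-walk from $a$ through $v$ to $b$ given by Lemma 8.1. Its vertices $v_{-k},\dots,v_k$ at positions $\sigma-k,\dots,\sigma+k$ are active and include $v$. They satisfy $v_i\to v_j$ for all $i<j$.

Now look at these vertices in colour $\bar c$. There are more of them than there are types, so two share a type. By Lemma 8.2, those two have different offsets. Any other $v_i$ differs in offset from one of the two, and so shares their type. Thus all $2k+1$ vertices have the type of $v$ and strictly increasing offsets.

The radius of $v$ in colour $\bar c$ is therefore at least $k$. By symmetry it equals $k$, so the symbols agree. The offsets must then be $-k,\dots,k$ in this order, as they are in colour $c$. ∎

**Proof of Lemma 7.2(2).** A *$c$-chain* is a sequence $u_1\to\dots\to u_l$ of active vertices of offset 0 whose symbols spell a row, and whose types are short in colour $c$ and long in colour $\bar c$.

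On the green walk of length $n$, take the vertices at the positions $p_{\pi_0,j}$. They spell $W_0$, have offset 0 and long green types, and are joined by inner gaps. By Lemma 8.3 they spell $W_0$ in red too. A long red type with such a symbol would belong to $\pi_0$ and would give a red walk of length $n$ from $a$ to $b$. So these vertices form a red chain.

Now let $u_1,\dots,u_l$ be a $c$-chain spelling $\alpha_1\dots\alpha_l$, with $l\ge2$. By Lemma 8.2(b) and the asymmetry of $D$, there are rules $\pi_i=(\alpha_i,\alpha_{i+1};w_i)$ and $c$-walks of length $E_{\pi_i}$ from $u_i$ to $u_{i+1}$. Cut each walk into its gaps, and list the inner cut points of all the walks in order as $v_1,v_2,\dots$

These vertices are active and have offset 0. Their $c$-types are the long types $(\pi_i,j)$, so they spell $w_1\dots w_{l-1}$. Consecutive ones are joined by links of kinds 2 and 3.

For $i\le l-2$, the $c$-walk from $a$ through $u_i,u_{i+1},u_{i+2}$ to $b$ is a sum of two spokes and a link of kind 3, so its length is legal. It has weight 4, so it is (Y3), and $w_iw_{i+1}$ is a row. Hence $w_1\dots w_{l-1}$ is a row.

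Finally, $u_1\to v_1$ by a link of kind 4. These two vertices have equal offsets and opposite parities, and $u_1$ is long in colour $\bar c$. By Lemma 8.2(a), $v_1$ is short in colour $\bar c$, and then so are $v_2,v_3,\dots$ So the new vertices form a $\bar c$-chain.

Repeating this step gives a run that is infinite or reaches a row of length one. Thus $I\notin\mathcal B$. ∎

## 9 The finite counterexample

Fix a run $W_0,\dots,W_T$ with $|W_T|=1$, together with the rules it uses. Because lengths commute, each path that creates the intended active vertices also creates their mirror images. The counterexample has to provide for both.

### 9.1 The skeleton

The *skeleton* has vertices $a$, $b$ and some *cells*, each carrying a symbol. Its edges are green or red, and their lengths are combinations of atoms. The cells are partitioned into *lines*. A line $u_1,\dots,u_l$ spells a specified factor of some $W_i$. It is *forward* or *backward*, and it is *born* in one of the colours.

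Start with a green path of length $n$ from $a$ to $b$. Put cells on it at the positions $p_{\pi_0,j}$, forming a forward line, and at the positions $q_{\pi_0,j}$, forming a backward line. Both lines are indexed by $j$, spell $W_0$ and are born in green.

Every line is *processed* once, in the colour in which it was not born. To process, in colour $c$, a forward line $u_1,\dots,u_l$ spelling $\alpha_1\dots\alpha_l$, do the following.

1. Add $c$-edges of length $x_{\alpha_i}$ from $a$ to $u_i$ and from $u_i$ to $b$.
2. For $i<l$, let $\pi=(\alpha,\beta;\gamma_1\dots\gamma_r)$ be the rule that the run uses at this place. Add a $c$-path of length $E_\pi$ from $u_i$ to $u_{i+1}$, called a *birth path*. For each $j$ put two cells with symbol $\gamma_j$ on it: a *child* at position $p_{\pi,j}-x_\alpha$, and a *mirror cell* at position $q_{\pi,j}-x_\alpha$.
3. For $i<l$, add a $\bar c$-edge of length $f$ from $u_i$ to the first child on its birth path.

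If $l\ge2$, the children of all these birth paths form one forward line. The mirror cells of each birth path form a backward line of their own. All the new lines are born in colour $c$.

A backward line is processed symmetrically: reverse all edges, exchange $a$ with $b$, and exchange "forward" with "backward".

The positions of the cells on a path are distinct multiples of $m$ close to $N$, so they lie strictly inside the path. The construction is finite, since factors of $W_T$ have length one.

A one-coloured walk shorter than $9N$ uses at most eight $f$-edges, four whole birth paths and eighteen partial ones (counting the initial path as a birth path). So its coefficients lie in $[-40,40]$. Walks between cells have degree 0. Walks from $a$ to a cell, or from a cell to $b$, have degree 1. Walks from $a$ to $b$ have degree 2.

**Lemma 9.1.** *The one-coloured walks of the skeleton have the following properties.*

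1. *The same pairs of cells are joined, in green and in red, by walks whose length is a link.*
2. *In each colour, every cell $v$ is reached from $a$ by a walk whose length is a spoke, and every such spoke has the symbol of $v$. The same holds for walks from $v$ to $b$.*
3. *If the length of a walk from $a$ to $b$ is a sum of two spokes and at most one link, then it is legal. If it is a sum $\sigma+\sigma'$ of two spokes, then the walk has a cell at position $\sigma$.*
4. *No red walk from $a$ to $b$ has length $n$.*

*Proof.* Fix a colour $c$. After deleting $a$, $b$ and the $f$-edges, the $c$-skeleton falls into disjoint paths, which we call *spines*. There is one for each line processed in colour $c$. In green there is also the spine of the initial path, whose two lines we treat as children and mirror cells.

(1) A walk whose length is a link is a single $f$-edge or lies in a spine. Along a spine, the distances among processed cells and children are sums of consecutive gaps. The position of a mirror cell has the extra term $\pm(x_\beta-x_\alpha)$.

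Links contain no atom $x_\alpha$. So if one end of the walk is a mirror cell, the other is a mirror cell with the same pair $(\alpha,\beta)$. Adjacent birth paths have different pairs, and mirror cells on non-adjacent birth paths are at weight at least 4 from each other. Hence the two cells lie on the same birth path. Their distance is a sum of inner gaps, and it is a link exactly when they are consecutive in their line.

If neither end is a mirror cell, compare the gaps with links of kinds 1–4, using that adjacent birth paths have different rules. The ends are consecutive processed cells, or consecutive children, or a cell $u_i$ and its first child.

Altogether, links join exactly the consecutive cells of every line, and every $u_i$ with its first child, in the direction of the line. This description does not depend on $c$.

(2) A spoke has no $f$ and has weight at most 1. If $v$ is processed in colour $c$, the only such walk is the direct edge from $a$. If $v$ is born in colour $c$, the only such walk follows the initial path, or goes directly to the start of the birth path of $v$ and follows that. Its length is $p_{\pi,j}$ or $q_{\pi,j}$, with the symbol of $v$. Walks to $b$ are symmetric.

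(3) Such a walk has weight at most 4. If it has no $f$-edge, it is the initial path, or it enters a spine, crosses at most two whole birth paths and leaves. Its length is (Y1), (Y2) or (Y3); in the last case we use that the rules come from a run. In cases (Y1) and (Y2), Lemma 8.1's proof lists all splittings into two spokes, and each has a cell at the splitting point.

Otherwise the link is $f$, there is exactly one $f$-edge, and the weight is at most 2. The $f$-edge joins a cell born in colour $c$ with a cell of the opposite parity processed in colour $c$. The rest of the walk has odd weight on the side of the born cell, and even weight on the other side. These weights must be 1 and 0, so the length is (Y4).

(4) The atom $x_{\alpha_0}$ occurs in no red edge. ∎

### 9.2 Proof of Lemma 7.2(1)

Replace each cell $v$ by a path $v^{-K},\dots,v^{K}$ present in both colours. Replace each skeleton edge of length $\ell$ from $u$ to $v$ by a path of its colour and of length $\ell-2K$, with fresh inner vertices, from $u^K$ to $v^{-K}$. The vertices $a,b$ are not expanded, so an edge at $a$ or $b$ is shortened by only $K$.

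Call the resulting graphs $\mathbb G_0$ and $\mathbb R_0$. Their common vertices are $a$, $b$ and the vertices $v^t$. We check the hypotheses of Lemma 4.1.

**(C1).** A walk from $u^t$ to $v^{t'}$ has length $\ell+t'-t$, where $\ell$ is the length of a skeleton walk. By residues modulo $m$ and by the degree, this is in $S$ in just two cases. Either $u=v$, $\ell=0$ and $t<t'$, or $t=t'$ and $\ell$ is a link. Lemma 9.1(1) shows that the colours agree on these pairs.

By Lemma 9.1(2), each of $(a,v^t)$ and $(v^t,b)$ is an $S$-pair exactly when $|t|$ is at most the radius of $v$, in either colour. The pair $(a,b)$ is not an $S$-pair, again by residue and degree. No edge enters $a$ or leaves $b$.

**(C2) and (C3).** A walk from $a$ to $b$ has degree 2 and a length divisible by $m$. Suppose this length is at most $2h$ and is a sum of at most three elements of $S$. By Observation 6.1, it is a sum of two spokes and at most one link. By Lemma 9.1(3), it is legal. This gives (C3).

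If there are exactly two summands, they are $\sigma+t$ and $\sigma'-t$. The vertex between them is $v^t$, where $v$ is the cell at position $\sigma$. This gives (C2).

**(C4).** By Lemma 9.1(2), every skeleton edge lies on a walk from $a$ to $b$ shorter than $9N$.

Now apply Lemma 4.1. The resulting finite graphs agree on $S$ and $F$, and $(a,b)$ is an $F$-pair of neither. Since $n\le2h$, only the green graph has a walk of length $n$ from $a$ to $b$. Both have one of length $2h+1$. This completes the proofs of Lemma 7.2 and Theorem 1.1. ∎

## 10 And now with only one view

We keep $S,F,n,h$ from Section 6. We first use the five letters $\triangleright,\diamond,\mathsf e,\#,\triangleleft$. The plan is to put the unlabelled construction behind a long prefix. Every walk through it then needs many steps of the view, so the small powers of the view are free to be forbidden.

### 10.1 The view and the query

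Let $d=4h+2$ and $U_\ell=\diamond^{2d}\mathsf e^\ell\#$. A word is *proper* if it is $\triangleright\triangleright U_\ell\triangleleft$ with $\ell\ge1$ and $\ell\notin F$. Factors of proper words are *good*, and all other words are *bad*.

Let $Z$ be the set of bad words of length at most $20d$ that begin with at most $h$ letters $\mathsf e$ and contain no run of more than $4h$ letters $\mathsf e$. Define

$$V=\{\triangleright,\ \diamond,\ \diamond\diamond,\ \#,\ \triangleleft,\ U_n,\ U_{2h+1}\}\ \cup\ \{\mathsf e^s:s\in S\}\ \cup\ Z,$$

$$Q_{\rm ban}=\bigcup_{1\le j\le d+5,\ j\ne4}V^j,\qquad Q_0=Q_{\rm ban}\cup\{\triangleright\triangleright U_n\triangleleft\}.$$

We call the words of $V$ *pieces*, and write $U$ for either of $U_n$ and $U_{2h+1}$. All five letters are pieces, and so is $\mathsf{ee}$. Since $S\subseteq F$, the run of $\mathsf e$'s in a proper word is not a piece. This gives:

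**Observation 10.1.** *A factorisation of a proper word into pieces either is $\triangleright\cdot\triangleright\cdot U\cdot\triangleleft$ or has at least $d+6$ pieces. If it has exactly $d+6$, they are $\triangleright,\triangleright$, then $d$ copies of $\diamond\diamond$, then $\mathsf e^s,\mathsf e^{s'},\#,\triangleleft$. In particular, no proper word is in $Q_{\rm ban}$.*

**Lemma 10.2.** *Every word of $V^4\setminus Q_{\rm ban}$ has the form $\triangleright\triangleright U\triangleleft$.*

*Proof.* We first show that every piece other than a letter or $U$ splits into at least 2 and at most $d+2$ pieces. This is clear for $\diamond\diamond$ and $\mathsf e^s$. Let $z\in Z$. If deleting its first or last letter leaves a word of $Z$, we are done. Otherwise $z$ without its last letter is good, and there are two cases.

- Without its first letter, $z$ begins with more than $h$ letters $\mathsf e$. Then $z$ is one letter, a run of $\mathsf e$'s, and at most three more letters. So $|z|\le4h+4=d+2$.
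- Without its first letter, $z$ is good. Then $z$ is a minimal bad word. So it has length two, or it is $\triangleright^3$, or $\diamond^{2d+1}$, or $\triangleright\diamond^i\mathsf e$ with $i<2d$, or $\diamond\mathsf e^\ell\#$ with $\ell\in F$. Each of these splits into at most $d+2$ letters and copies of $\diamond\diamond$.

So the four pieces of a word $w\in V^4\setminus Q_{\rm ban}$ are letters or words $U$. If $w$ were bad, it would be in $Z\subseteq Q_{\rm ban}$. A good word of four letters contains $\diamond\diamond$ or $\mathsf{ee}$, and so is in $V^3$. Hence $w$ is good and consists of some $U$ and three more pieces. This forces $w=\triangleright\triangleright U\triangleleft$. ∎

**Lemma 10.3.** *Let $w=\triangleright\triangleright v_1\dots v_j\triangleleft$, where the $v_i$ are pieces. Suppose that either $j=d+3$, or $j=d+4$ with $v_1=\dots=v_d=\diamond\diamond$ and $v_j=\#$. If $w\notin Q_{\rm ban}$, then $w$ is proper.*

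*Proof.* If $w$ is not proper, it is bad. Let $uv$ be its shortest bad prefix made of whole pieces, with last piece $v$. Then $u$ is good and starts with $\triangleright\triangleright$. A run of $\mathsf e$'s in $u$ either lies in a piece $U$, or follows at least $d$ pieces made of $\diamond$'s and so has at most three pieces. Either way its length is at most $3h$. Therefore $uv$ has length at most $23d$, and its runs of $\mathsf e$'s have length at most $4h$.

If $|uv|\le20d$, then $uv\in Z$. Otherwise cut $uv$ within distance $d$ of its middle, just before a letter other than $\mathsf e$. Both parts have length between $9d$ and $13d$. A good word with at most $4h$ letters $\mathsf e$ has length at most $3d+2$, so both parts are bad and lie in $Z$.

Thus $uv$ is a product of at most two pieces. Originally it had at least three pieces, and at least $d+3$ if $j=d+4$. So $w$ is a product of at most $d+5$ pieces. If their number is not four, then $w\in Q_{\rm ban}$. If it is four, the same follows from Lemma 10.2, because $w$ is bad. ∎

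### 10.2 Proof of Theorem 1.2

**Suppose $I\in\mathcal A$.** Take the counterexample of Lemma 7.2(1), label its edges $\mathsf e$, and rename its endpoints $a',b'$. Add to both colours the same fresh path $\triangleright\triangleright\diamond^{2d}$ from a new vertex $a$ to $a'$, and the same fresh path $\#\triangleleft$ from $b'$ to a new vertex $b$.

Every walk has a good label, so $Z$ contributes no pairs. The words $U$ can join only one pair, and $U_{2h+1}$ joins it in both colours. The colours agree on $\{\mathsf e^s:s\in S\}$ and on each remaining piece. So they agree on $V$.

All walks from $a$ to $b$ have proper labels, which are not in $Q_{\rm ban}$. The label $\triangleright\triangleright U_n\triangleleft$ occurs only in green. This is a finite counterexample for $(\{V\},Q_0)$.

**Suppose $(\{V\},Q_0)$ has a counterexample.** The colours agree on $V$, hence on its powers, hence on $Q_{\rm ban}$. So neither colour has a walk from $a$ to $b$ labelled in $Q_{\rm ban}$, and only green has one labelled $\triangleright\triangleright U_n\triangleleft$. On this green walk, let $a',b'$ be the ends of the run of $\mathsf e$'s.

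Cut the walk into $\triangleright,\triangleright,U_n,\triangleleft$. Each of the four pairs is joined in red by some piece. By Lemma 10.2 and Observation 10.1, the red pieces are $\triangleright,\triangleright,U,\triangleleft$.

Next cut the green $U_n$ into $d$ copies of $\diamond\diamond$, two powers of $\mathsf e$ that are pieces, and $\#$. This is possible because $n\in2S$. Each of these $d+3$ pairs is joined in red by a piece. By Lemma 10.3 and Observation 10.1, the first $d$ red pieces are $\diamond\diamond$ and the last is $\#$. So in both colours $\triangleright\triangleright\diamond^{2d}$ leads from $a$ to $a'$, and $\#\triangleleft$ leads from $b'$ to $b$.

The $\mathsf e$-edges, with endpoints $a',b'$, now form a weak counterexample:

- (W1) holds because only green has $\triangleright\triangleright U_n\triangleleft$ from $a$ to $b$.
- (W2) holds because $\triangleright\triangleright U_\ell\triangleleft\in Z$ for every $\ell\in F$.
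- For (W3), take two or three consecutive $S$-pairs from $a'$ to $b'$ in one colour. The other colour joins them by pieces. By Lemma 10.3, the resulting word from $a$ to $b$ is proper. So these pieces are powers of $\mathsf e$, and their lengths are in $S$.

By Lemma 7.2(2), $I\notin\mathcal B$.

**Two letters.** Replace the $i$-th of the five letters by $10^i1$ throughout $V$ and $Q_0$. A counterexample for the coded instance gives one for the original instance: read each walk labelled $10^i1$ as an edge.

Conversely, in a counterexample for the original instance, replace each edge by a fresh path spelling its code. The factor $10$ occurs only at the start of such a path. So a walk labelled by a nonempty sequence of codes follows whole coded edges, and we obtain a counterexample for the coded instance. Both translations preserve finiteness.

Thus the coded instance has a finite counterexample if $I\in\mathcal A$, and no counterexample if $I\in\mathcal B$. Lemma 5.2 completes the proof. ∎
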